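# On bundle closures of structured matrix pencils and matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Terán, Dopico, Koval and Pagacz proved that the boundary of a bundle of unstructured complex matrix polynomials is a finite union of bundles of smaller dimension, and they left the structured case open. We prove the structured statement for all sizes, ranks and grades $d\ge1$, and for every structure defined by a finite group of symmetries built from strict equivalences, Möbius transformations, transposition and conjugation. This includes real, Hermitian, symmetric, skew-symmetric, alternating and palindromic matrix polynomials, and combinations of these. Our structured bundles record the local congruence invariants, such as the sign characteristic, and let the eigenvalues move continuously without colliding. For Hermitian pencils this retains the order of the real eigenvalues, and a $4\times4$ example shows that the statement is false if the order is forgotten. For the classical structures we also express the codimensions of orbits and bundles, in any grade, through Weyr characteristics.

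## 1. Introduction

Let
$$P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad A_i\in\mathbb C^{m\times n},$$
be a matrix polynomial of grade $d\geq1$, where $A_d$ may vanish. Its *eigenstructure* consists of its left and right minimal indices and of its finite and infinite eigenvalues with their partial multiplicities. Fixing the eigenstructure gives the *orbit* $\mathcal O(P)$. Fixing everything but the values of the distinct eigenvalues gives the *bundle* $\mathcal B(P)$.

Bundle closures tell which eigenstructures can be reached by arbitrarily small perturbations. This information fits in a finite graph provided that each closure is a union of bundles. The earlier results closest to our subject are these.

- Pokrzywa [20] described the orbit closures of pencils. Edelman, Elmroth and Kågström [16] constructed the closure graphs of their orbits and bundles, and [12] extends this construction to matrix polynomials.
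- De Terán and Dopico [5] showed that the closure of a bundle of pencils is a finite union of bundles. De Terán, Dopico, Koval and Pagacz [8] extended this to every grade and proved that the bundles in the boundary have smaller dimension. Their last section poses the structured case as an open problem.
- Structured closure graphs are known for skew-symmetric pencils [13, 3], for skew-symmetric polynomials of odd grade [10], and for $2\times2$ and $3\times3$ matrices under congruence [11]. A dimension statement for strict equivalence orbits of dissipative Hamiltonian pencils appears in [15].
- De Terán, Dmytryshyn and Dopico [6] defined bundles of Hermitian pencils using the sign characteristic. They expected a bundle closure to contain every bundle that it meets [6, Remark 2.2].

The proof in [8] rests on the majorizations that describe orbit closures and on the companion linearization. The majorizations do not detect signs, and structured companion forms are lacking in even grade (see [7]). Our proof of the closure theorem uses neither tool. The contributions of this paper are the following.

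- For every structure given by a finite symmetry group (Definition 2.1), the closure of a structured bundle (Definition 2.3) is the union of that bundle and finitely many structured bundles of strictly smaller dimension (Theorem 4.3). The main theorems of [8] are the unstructured case.
- We describe these bundles explicitly for the complex structures defined by a transposition, and for the Hermitian and real symmetric structures (Theorem 4.5). For Hermitian pencils they are the bundles of [6], subdivided by the order of the real eigenvalues. Without this subdivision the property expected in [6] fails (Example 4.7).
- For the classical structures and any grade, we compute codimensions in terms of Weyr characteristics (Proposition 3.1 and Corollary 4.6), as also suggested in [8]. Earlier counts include [4, 14] for pencils and [7] for generic skew-symmetric polynomials.

The method is to cut small discs out of the Riemann sphere, modify the polynomial there, and glue the pieces into a new polynomial. Three ingredients are classical: the interpretation of minimal indices through vector bundles [17], the factorization of matrix functions close to the identity [2], and the Jordan splitting of a quadratic form over a valuation ring [19]. The main work is to glue along a degenerating family while keeping control of the minimal indices.

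Section 2 contains the definitions and two basic lemmas. Section 3 gives the codimension of structured orbits. The closure theorem is proved in Section 4.1, independently of Section 3, and Section 4.2 treats the classical structures. Section 5 lists some open questions.

## 2. Basic notions and notation

We write $\mathrm{POL}$ for the space of $m\times n$ complex matrix polynomials of grade $d$, and $\Lambda(P)\subset\overline{\mathbb C}=\mathbb C\cup\{\infty\}$ for the set of eigenvalues of $P$. The right and left minimal indices are $\varepsilon_j$ and $\eta_j$. For $i\ge0$, the numbers of them that are at least $i$ are $r_i$ and $\ell_i$, respectively. For $i\geq 1$, $W_i(\mu,P)$ is the number of partial multiplicities at $\mu$ that are at least $i$.

Closures are Euclidean, and dimension means dimension of a semialgebraic set. We use three facts about a nonempty semialgebraic set $\mathcal X$ [1, Chapters 2 and 8]:

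- It has finitely many connected components, all semialgebraic.
- $\dim(\overline{\mathcal X}\setminus\mathcal X)<\dim\mathcal X$.
- Each point of $\overline{\mathcal X}$ is the value at $t=0$ of a real analytic curve that lies in $\mathcal X$ for $t>0$ (*curve selection*).

### 2.1. Structures

We identify $\overline{\mathbb C}$ with the set of lines in $\mathbb C^2$, and $P$ with the homogeneous polynomial $P(z)=\sum_ix^iy^{d-i}A_i$, where $z=(x,y)$. The matrix
$$\widehat P=\begin{bmatrix}0&P\\P^\top&0\end{bmatrix}$$
defines a symmetric bilinear form on $V=\mathbb C^m\oplus\mathbb C^n$.

**Definition 2.1.** Let $\Gamma$ be a finite group whose elements are pairs consisting of an invertible map of $\mathbb C^2$ and an invertible map of $V$, both linear or both conjugate-linear. Accordingly, $\gamma\in\Gamma$ acts on scalars as the identity or as conjugation. Assume that $\Gamma$ contains $\iota=(I_2,\operatorname{diag}(\mathrm iI_m,-\mathrm iI_n))$. The *structure* defined by $\Gamma$ is the real vector space $\mathcal S$ of all $P\in\mathrm{POL}$ such that
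$$\widehat P(\gamma z)(\gamma v,\gamma w)=\gamma\big(\widehat P(z)(v,w)\big)\qquad\text{for all }\gamma\in\Gamma,\ z\in\mathbb C^2,\ v,w\in V.\tag{2.1}$$

A symmetric matrix is invariant under $\iota$ exactly when its two diagonal blocks vanish. So every symmetric polynomial of grade $d$ satisfying (2.1) is $\widehat P$ for some $P\in\mathcal S$, and the group generated by $\iota$ gives $\mathcal S=\mathrm{POL}$.

Let $s=\pm1$, and let $M(x,y)$ be $(x,y)$, $(-x,y)$ or $(y,x)$. The classical structures arise by adjoining the following elements to $\iota$.

| | Condition | Image of $z$ | Image of $(u,v)\in V$ | Name |
|---|---|---|---|---|
| (R) | $\overline{P(\bar z)}=P(z)$ | $\bar z$ | $(\bar u,\bar v)$ | real |
| (T) | $P(Mz)^\top=sP(z)$ | $Mz$ | $(sv,u)$ | (skew-)symmetric, $\top$-even or odd, $\top$-(anti-)palindromic |
| (H) | $P(M\bar z)^*=sP(z)$ | $M\bar z$ | $(s\bar v,\bar u)$ | (skew-)Hermitian, $*$-even or odd, $*$-(anti-)palindromic |

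In (T) and (H) we have $m=n$. Any collection of these elements generates a finite group, so the conditions can be combined freely.

### 2.2. Structured orbits and bundles

The group $\Gamma$ acts on $\overline{\mathbb C}$. A *$\Gamma$-vector bundle* is a holomorphic vector bundle over an invariant open set, with a lift of this action. Each $\gamma$ acts either holomorphically and linearly on fibres, or antiholomorphically and conjugate-linearly, according to its type. Examples are the trivial vector bundle $V$ and the line bundle $\mathcal L^k$, whose sections are the holomorphic functions homogeneous of degree $k$. The average $|\Gamma|^{-1}\sum_\gamma\gamma f\gamma^{-1}$ of a holomorphic map $f$ between such vector bundles is holomorphic and equivariant.

A *form* is a $\Gamma$-invariant holomorphic symmetric bilinear form on a $\Gamma$-vector bundle, with values in $\mathcal L^d$. An *isometry* from a form $q$ to a form $\tilde q$ is an equivariant holomorphic isomorphism $g$ with $q=g^\top\tilde qg$. Two forms are *locally isometric* on a set if each of its points has an invariant neighbourhood over which there is an isometry.

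The holomorphic solutions of $qv=0$ are the sections of a $\Gamma$-vector subbundle $K_q$. We put $K_P=K_{\widehat P}$. Then $K_P=K^\ell\oplus K^r$, and left and right minimal bases show that
$$K^\ell\simeq\bigoplus_j\mathcal L^{-\eta_j},\qquad K^r\simeq\bigoplus_j\mathcal L^{-\varepsilon_j}$$
as holomorphic vector bundles. We reserve $\cong$ for equivariant isomorphism.

**Definition 2.2.** The *structured orbit* $\mathcal O_{\mathcal S}(P)$ of $P\in\mathcal S$ is the set of all $Q\in\mathcal S$ such that $K_Q\cong K_P$ and $\widehat Q$ is locally isometric to $\widehat P$ on $\overline{\mathbb C}$.

Equivariant maps commute with $\iota$, so they respect the two summands of $V$. Hence $\mathcal O_{\mathcal S}(P)\subseteq\mathcal O(P)\cap\mathcal S$. For Hermitian polynomials, the definition adds to the eigenstructure the sign characteristic and the inertia (see Section 4.2).

It is sometimes convenient to keep certain eigenvalues fixed, as is done with $\infty$ in [6]. We therefore choose once and for all a finite $\Gamma$-invariant set $F\subset\overline{\mathbb C}$, possibly empty. Let $\mathcal T(P)$ be the set of those $Q\in\mathcal B(P)\cap\mathcal S$ that have the same partial multiplicities as $P$ at each point of $F$.

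**Definition 2.3.** The *structured bundle* $\mathcal B_{\mathcal S}(P)$ is the smallest subset of $\mathcal T(P)$ that contains $P$ and is both a union of structured orbits and a union of connected components of $\mathcal T(P)$.

Thus we may replace a polynomial by another with the same structured invariants, and we may move its distinct eigenvalues continuously inside $\mathcal S$.

The eigenstructure is determined by ranks of matrices that depend polynomially on the coefficients and the eigenvalues. So the finitely many sets $\mathcal T(P)$ are semialgebraic, and the structured bundles form a finite partition of $\mathcal S$ into semialgebraic sets.

### 2.3. Rigidity and gluing

We use three elementary constructions, all of them equivariant.

First, over a noncompact Riemann surface there is a holomorphic projection onto any vector subbundle. By averaging, a $\Gamma$-vector subbundle has an invariant complement there.

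Second, if $q$ and $q(I+Y)$ are symmetric and $Y$ is small, then $Y^\top q=qY$, and the binomial series gives
$$q(I+Y)=c^\top qc,\qquad c=(I+Y)^{1/2}.\tag{2.2}$$

Third, if $E$ is invertible, then
$$\begin{bmatrix}E&J\\J^\top&L\end{bmatrix}=b^\top\begin{bmatrix}E&0\\0&L-J^\top E^{-1}J\end{bmatrix}b,\qquad b=\begin{bmatrix}I&E^{-1}J\\0&I\end{bmatrix}.\tag{2.3}$$

Fix a $\Gamma$-invariant Hermitian norm on $\mathbb C^2$. For $\mu\in\overline{\mathbb C}$, choose unit vectors $e\in\mu$ and $e'\in\mu^\perp$. We give the line through $e+\zeta e'$ the coordinate $\zeta$, and we trivialize $\mathcal L^d$ by evaluation at $e+\zeta e'$. In these coordinates, $\gamma$ acts from $\mu$ to $\gamma\mu$ by $\zeta\mapsto a\zeta$ or $\zeta\mapsto a\bar\zeta$, with $|a|=1$. Its action on $V$ and on $\mathcal L^d$ does not depend on $\zeta$.

Let $Z\subset\overline{\mathbb C}$ be finite, nonempty and invariant, and let $D_\delta$ be the union of the discs $|\zeta|<\delta$ around its points. We always take $\delta$ so small that the closed discs of radius $4\delta$ are disjoint. We put
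$$U_0=D_{2\delta},\qquad U_1=\overline{\mathbb C}\setminus\overline{D_\delta},\qquad U_{01}=U_0\cap U_1 .$$
Convergence of functions on these sets is uniform convergence.

A *shift* of $Z$ is a family $\sigma=(\sigma_\mu)_{\mu\in Z}$ of complex numbers such that the translations $\zeta\mapsto\zeta+\sigma_\mu$ commute with $\Gamma$. The shifts form a real vector space. If $q$ is a form on $V$ near $Z$, so is $q^\sigma(\zeta)=q(\zeta-\sigma_\mu)$.

**Lemma 2.4.** *Let $Q_j\to Q$ in $\mathcal T(Q)$, and let $Z\supseteq\Lambda(Q)\cup F$. There are shifts $\sigma_j\to0$, vanishing outside $\Lambda(Q)\setminus F$, such that for all large $j$:*

*(a) $\widehat Q_j$ is locally isometric to $\widehat Q^{\sigma_j}$ on $U_0$ and to $\widehat Q$ on $U_1$;*

*(b) $K_{Q_j}\cong K_Q$.*

*Proof.* For $k\le\operatorname{rank}Q$, let $\Delta_k$ be the homogeneous greatest common divisor of the $k\times k$ minors, scaled to have norm one. Its degree is constant on $\mathcal B(Q)$. Every limit point of $\Delta_k(Q_j)$ divides $\Delta_k(Q)$ and has the same degree. So the roots of $\Delta_k(Q_j)$ converge, with multiplicities, to those of $\Delta_k(Q)$.

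Since $Q_j$ and $Q$ have equally many distinct eigenvalues, exactly one eigenvalue of $Q_j$ lies near each eigenvalue of $Q$, and it has the same partial multiplicities. The coordinates of these eigenvalues define $\sigma_j$. This is a shift because $\Lambda(Q_j)$ is invariant, and it vanishes on $F$.

(a) We prove a local claim. Suppose that forms $q_j\to q$ near a point $\mu$ all have the same local Smith form at $\mu$. Then there is a fixed neighbourhood of $\mu$ over which $q_j$ is isometric to $q$ for all large $j$.

It suffices to work equivariantly for the stabilizer of $\mu$ and then transport by $\Gamma$. To be able to divide by $\zeta$, we allow the action on the values of the forms to be twisted by constants. If $q=0$, then $q_j=0$. Otherwise, split the fibre into an invariant complement of $\ker q(\mu)$ and $\ker q(\mu)$ itself, and apply (2.3) with this constant splitting. We obtain
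$$\operatorname{diag}(E_j,S_j)\to\operatorname{diag}(E,S)$$
on a fixed neighbourhood, with $E$ invertible. By (2.2), $E_j$ is isometric to $E$. Since $q_j(\mu)$ and $q(\mu)$ have equal ranks, $S_j$ and $S$ vanish at $\mu$. The forms $S_j/\zeta\to S/\zeta$ again have a common Smith form, which is zero or has a smaller largest exponent. The claim follows by induction.

Apply the claim to $\widehat Q_j^{-\sigma_j}\to\widehat Q$ at each point of $\overline{D_{3\delta}}$, and to $\widehat Q_j\to\widehat Q$ at each point of $\overline{U_1}$. Compactness gives (a).

(b) In the finite-dimensional space of all holomorphic vector bundle maps $f:K_Q\to V$, consider the subspace defined by $\widehat Q_jf=0$. Its dimension depends only on the minimal indices, so these subspaces converge to the one defined by $\widehat Qf=0$. Hence there are maps $f_j:K_Q\to K_{Q_j}$ converging to the inclusion of $K_Q$ in $V$. Their averages have the same limit. For large $j$ the averages are injective on all fibres, so they are equivariant isomorphisms. $\square$

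Apply the same induction to a single form, using (2.2) to replace $E$ by its value at $\mu$. It shows that every form on $V$ is isometric near $\mu$ to a Jordan splitting
$$\operatorname{diag}(E_0,\zeta E_1,\zeta^2E_2,\dots,0),\qquad E_k\text{ constant and invertible, or empty}.\tag{2.4}$$

**Lemma 2.5.** *Let $q_0,q_1$ be bounded forms on $V$ over $U_0,U_1$, and let $h$ be an isometry from $q_0$ to $q_1$ over $U_{01}$. If $h$ is close enough to $I$, there are $R\in\mathcal S$ and isometries $g_i$ from $\widehat R$ to $q_i$ over $U_i$, with $g_1=hg_0$. In particular, $K_R$ is obtained by gluing $K_{q_0}$ to $K_{q_1}$ through $h$. The polynomial $R$ depends continuously on $(q_0,q_1,h)$, and $g_0=g_1=I$ when $h=I$.*

*Proof.* For a bounded holomorphic matrix function $f$ on $U_{01}$, let $\pi_1f$ be the sum of the negative parts of its Laurent series on the annuli, and let $\pi_0f=f-\pi_1f$. Each $\pi_i$ is a bounded operator into the bounded holomorphic functions on $U_i$. A Neumann series solves
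$$f=(h-I)(I-\pi_0f).$$
The solution is continuous in $h$ and vanishes for $h=I$. The functions $g_0=I-\pi_0f$ and $g_1=I+\pi_1f$ satisfy $g_1=hg_0$. So do their averages, because $h$ is equivariant. Replace $g_0,g_1$ by these averages, which are still close to $I$. The forms $g_i^\top q_ig_i$ agree on $U_{01}$. They define a form on the whole sphere, which is $\widehat R$ for some $R\in\mathcal S$. $\square$

## 3. Codimension of structured orbits in terms of Weyr characteristics

The orbit $\mathcal O(P)$ is a complex submanifold of $\mathrm{POL}$, and its codimension $c(P)$ equals that of the orbit of the first companion pencil of $P$ (see [12], in particular Lemma 1). That pencil has the eigenstructure of $P$, with the right minimal indices increased by $d-1$. The count of Demmel and Edelman [9] therefore gives
$$\begin{aligned}c(P)={}&\sum_{\mu,i}W_i(\mu,P)^2+(r_0+\ell_0)\sum_{\mu,i}W_i(\mu,P)+\sum_{i,j}(\eta_i+\varepsilon_j+d+1)\\&+\sum_{\eta_i>\eta_j}(\eta_i-\eta_j-1)+\sum_{\varepsilon_i>\varepsilon_j}(\varepsilon_i-\varepsilon_j-1).\end{aligned}\tag{3.1}$$

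Let $\rho=\operatorname{rank}P$. The partial multiplicities and minimal indices add up to $d\rho$. As in [8, Section 3], the last sum in (3.1) equals $\sum_{i\ge0}(r_0-r_i)r_{i+1}$, and similarly for the left minimal indices. Thus
$$c(P)=\sum_{\mu,i}W_i(\mu,P)^2+d\rho\,(r_0+\ell_0)+(d+1)r_0\ell_0-\sum_{i\ge0}(r_ir_{i+1}+\ell_i\ell_{i+1}).$$

If $M\neq I$, its fixed points in $\overline{\mathbb C}$ are $0,\infty$ or $1,-1$. We put $s_\mu=s$ for $\mu=0,1$, and $s_\mu=(-1)^ds$ for $\mu=\infty,-1$.

**Proposition 3.1.** *Let $P\in\mathcal S$. In the following cases $\mathcal O_{\mathcal S}(P)$ is a submanifold of $\mathcal S$ with the stated codimension.*

*(a) If $\mathcal S$ is defined by (R), or by one condition (H), the real codimension is $c(P)$.*

*(b) If $\mathcal S$ is defined by one condition (T), the complex codimension is $\frac12(c(P)+\tau(P))$, where*
$$\tau(P)=\begin{cases}s\,(dn+r_0),&M=I,\\[2pt]\displaystyle\sum_{M\mu=\mu}s_\mu\Big(\frac{r_0}2+\sum_{i\ge1}(-1)^{i-1}W_i(\mu,P)\Big),&M\ne I.\end{cases}$$
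*If (R) is imposed as well, the same number is the real codimension.*

*Proof.* By Lemma 2.4, $\mathcal O_{\mathcal S}(P)$ is open in $\mathcal O(P)\cap\mathcal S$. The latter is the fixed set in $\mathcal O(P)$ of one involution, or of two commuting ones. So it is a manifold. Its codimension is the dimension of the fixed subspace of $\mathrm{POL}/T$, where $T$ is the tangent space of $\mathcal O(P)$ at $P$.

The fixed subspace of a conjugate-linear involution is a real form. This proves (a) and reduces the last claim to the complex case. It remains to show that the involution $\theta R(z)=sR(Mz)^\top$ has trace $\tau(P)$ on $\mathrm{POL}/T$.

*1. The normal space.* Consider the sheaf map $(X,Y)\mapsto X^\top P+PY$ from pairs of holomorphic square matrices to $\mathcal L^d\otimes\mathbb C^{m\times n}$. Let $\mathcal A$, $\mathcal I$ and $\mathcal N$ be its kernel, image and cokernel. Its domain is a trivial vector bundle, whose $H^1$ vanishes. Hence $H^1(\mathcal I)=0$, the connecting map $H^0(\mathcal I)\to H^1(\mathcal A)$ is onto, and $\mathrm{POL}/H^0(\mathcal I)=H^0(\mathcal N)$.

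Restriction defines a sheaf map $\mathcal A\to\operatorname{End}K^\ell\oplus\operatorname{End}K^r$. It is onto, as one sees by extending endomorphisms by zero on local complements. Since $H^2$ vanishes on a curve, we obtain a surjection
$$\beta:H^0(\mathcal I)\to H^1(\operatorname{End}K^\ell)\oplus H^1(\operatorname{End}K^r).$$

We claim that $T=\ker\beta$. Let $P_t$ be a holomorphic curve in $\mathcal O(P)$ with $P_0=P$. The constructions in Lemma 2.4, for the unstructured class, can be carried out holomorphically in $t$. They give local factorizations $P_t=G_t^\top PH_t$ with $G_0=I$, $H_0=I$. They also give global maps $f_t:K^r\to\mathbb C^n$ with $P_tf_t=0$, where $f_0$ is the inclusion. Differentiating at $t=0$, we get locally
$$\dot P=\dot G^\top P+P\dot H,\qquad P(\dot Hf_0+\dot f)=0.$$
Thus $\dot P\in H^0(\mathcal I)$. The differences of the local endomorphisms $\dot Hf_0+\dot f$ of $K^r$ represent the second component of $\beta(\dot P)$, which is therefore zero. The first component vanishes in the same way. So $T\subseteq\ker\beta$.

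Let $\mathcal C$ be the cokernel of $P:(\mathcal L^{-d})^n\to(\mathcal L^0)^m$, and let $\mathcal C'$ be the cokernel of $P^\top$. Then $\mathcal N=\mathcal C\otimes\mathcal C'\otimes\mathcal L^d$. The sheaf $\mathcal C$ is the direct sum of the line bundles $\mathcal L^{\eta_j}$ and of one cyclic torsion sheaf of length $k$ at $\mu$ for each partial multiplicity $k$ at $\mu$. The same holds for $\mathcal C'$, with $\varepsilon_j$ in place of $\eta_j$. So $\dim H^0(\mathcal N)$ is the first line of (3.1), and the dimension of the target of $\beta$ is the second line. Therefore $\ker\beta$ has codimension $c(P)$ in $\mathrm{POL}$, and the claim follows.

*2. The trace.* The involution $\theta$ exchanges the two summands in the target of $\beta$, so they contribute nothing. We have $\mathcal C'=M^*\mathcal C$, and $\theta$ acts on $\mathcal N$ by
$$a\otimes M^*b\otimes f\longmapsto s\,b\otimes M^*a\otimes M^*f .$$
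Decompose $\mathcal C=\bigoplus\mathcal C_i$ as above. Only the terms $\mathcal C_i\otimes M^*\mathcal C_i\otimes\mathcal L^d$ contribute to the trace.

If $M=I$, then $\theta$ acts on these terms as $s$, because each $\mathcal C_i$ is locally cyclic. Their spaces of sections have total dimension
$$\sum_{\mu,i}W_i(\mu,P)+\sum_j(2\eta_j+d+1)=d\rho+(d+1)r_0=dn+r_0 .$$

Let $M\ne I$. A torsion summand at a point moved by $M$ gives a zero term. At a fixed point $\mu$, the involution multiplies a suitable local generator by $s_\mu$ and sends $\zeta$ to $-\zeta$. A torsion summand of length $k$ there contributes $s_\mu$ if $k$ is odd, and $0$ otherwise. The number of odd partial multiplicities at $\mu$ is $\sum_i(-1)^{i-1}W_i(\mu,P)$.

Finally, for each of the $r_0$ summands $\mathcal L^{\eta}$, filter the sections by their order of vanishing at the fixed point $0$ or $1$. The contribution is
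$$s\sum_{j=0}^{2\eta+d}(-1)^j=\frac12\sum_{M\mu=\mu}s_\mu.$$
Adding these terms gives $\tau(P)$. $\square$

## 4. Main results

In Section 4.1, the structure $\mathcal S$ and the set $F$ are arbitrary. Section 4.2 specializes the results to the classical structures.

### 4.1. Closures of structured bundles

The first lemma says that two polynomials in one structured orbit admit the same small structured perturbations. This needs a proof, because for $d>1$ the two polynomials need not be strictly equivalent.

**Lemma 4.1.** *Let $Q'\in\mathcal O_{\mathcal S}(Q)$, and let $P_j\to Q$ in $\mathcal S$. Then there are $P_j'\to Q'$ with $P_j'\in\mathcal O_{\mathcal S}(P_j)$ for all large $j$.*

*Proof.* Fix an equivariant isomorphism $\kappa:K_{Q'}\to K_Q$. Take $Z\supseteq\Lambda(Q)$, and take $\delta$ so small that there is an isometry $g$ from $\widehat Q'$ to $\widehat Q$ over $D_{3\delta}$. Let $\pi$ be an equivariant projection onto $K_{Q'}$ over $D_{3\delta}$. Then $g(I-\pi)+\kappa\pi$ is again an isometry. So we may assume that $g$ restricts to $\kappa$. We identify $K_{Q'}$ with $K=K_Q$ through $\kappa$.

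Over $\overline{\mathbb C}\setminus Z$, choose invariant splittings $V=C\oplus K_Q=C'\oplus K_{Q'}$. In them,
$$\widehat Q=\operatorname{diag}(E,0),\qquad\widehat Q'=\operatorname{diag}(E',0),$$
with $E$ and $E'$ invertible. These two blocks are locally isometric, since they are the forms induced on $V/K_Q$ and $V/K_{Q'}$. By (2.3) and (2.2), over $U_1$ we have
$$\widehat P_j=a^\top\operatorname{diag}(E,S)\,a,$$
where $a=a_j\to I$ and $S=S_j\to0$. Define
$$q_0=g^\top\widehat P_jg\ \text{ over }U_0,\qquad q_1=\operatorname{diag}(E',S)\ \text{ over }U_1 .$$
Both forms converge to $\widehat Q'$, and both are locally isometric to $\widehat P_j$.

Over $U_{01}$, the map $g^{-1}:C\oplus K\to C'\oplus K$ is block lower triangular, with second block row $[X\ \ I]$ for some $X$. Hence
$$g^{-\top}q_1g^{-1}=\begin{bmatrix}\widetilde E&X^\top S\\SX&S\end{bmatrix},\qquad\widetilde E=E+X^\top SX .$$
By (2.3) and (2.2), this equals $c^\top\operatorname{diag}(E,S)\,c$, where
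$$c=\begin{bmatrix}(E^{-1}\widetilde E)^{1/2}&0\\0&(I-X\widetilde E^{-1}X^\top S)^{1/2}\end{bmatrix}\begin{bmatrix}I&\widetilde E^{-1}X^\top S\\0&I\end{bmatrix}.$$
Note that $c\to I$, and that $c$ fixes $K_S\subseteq K$ pointwise.

Thus $h=g^{-1}c^{-1}ag$ is an isometry from $q_0$ to $q_1$, and $h\to I$. Lemma 2.5 gives $P_j'\to Q'$ in $\mathcal S$, with $\widehat P_j'$ locally isometric to $\widehat P_j$ everywhere.

We also have isomorphisms $g:K_{q_0}\to K_{P_j}$ over $U_0$ and $a^{-1}:K_{q_1}=K_S\to K_{P_j}$ over $U_1$. For $v\in K_{q_0}$ over $U_{01}$, the vector $agv$ lies in $K_S$. So $hv=agv$, that is, $a^{-1}hv=gv$. The two isomorphisms therefore glue, and $K_{P_j'}\cong K_{P_j}$. $\square$

The second lemma moves clusters of eigenvalues along a whole degenerating curve. The permitted size of the displacement does not shrink as the curve approaches its limit, even if the rank drops there.

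**Lemma 4.2.** *Let $P_t$ be a real analytic curve in $\mathcal S$, defined near $t=0$, and let $Z$ be finite, nonempty and invariant. For each small enough $\delta$ there is a continuous family $P_{t,\sigma}\in\mathcal S$, defined for $(t,\sigma)$ near $(0,0)$ with $\sigma$ a shift of $Z$, such that $P_{t,0}=P_t$ and the following hold.*

*(a) $P_t$ has no eigenvalues in $D_{3\delta}\setminus D_{\delta/2}$, and $\widehat P_{t,\sigma}$ is locally isometric to $\widehat P_t^{\,\sigma}$ on $U_0$ and to $\widehat P_t$ on $U_1$.*

*(b) If $t\ne0$, then $K_{P_{t,\sigma}}\cong K_{P_t}$.*

*(c) $K_{P_{0,\sigma}}$ is obtained by gluing $K_{P_0}|_{U_0}$ to $K_{P_0}|_{U_1}$ through an equivariant automorphism $k_\sigma$ over $U_{01}$, and $k_\sigma\to I$ as $\sigma\to0$.*

*Proof.* Fix $\mu\in Z$, and let $q(\zeta,t)$ be the matrix of $\widehat P_t$ near $\mu$. Its entries lie in the ring $\mathcal R$ of convergent complex power series in $\zeta$ and $t$. This is a regular local ring of dimension two, so the kernel of $q$, being a second syzygy, is free. Let the columns of $N(\zeta,t)$ be a basis of it.

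The localization of $\mathcal R$ at a prime of height one is a discrete valuation ring, over which the kernel is a direct summand. Hence the maximal minors of $N$ have no common factor, and near the origin $N$ can lose rank only at the origin. Consequently, for small $\delta$ and small $t\neq0$, the columns of $N(\cdot,t)$ are a frame of $K_{P_t}$ on $|\zeta|<3\delta$.

Over the discrete valuation ring $\mathcal R_{(t)}$, complete $N$ to a basis and diagonalize $q$ by congruence:
$$q=H^\top\operatorname{diag}(u_1t^{a_1},\dots,u_kt^{a_k},0)\,H,\qquad HN=\begin{bmatrix}0\\I\end{bmatrix}.$$
Here $H$ and the $u_i$ are invertible over $\mathcal R_{(t)}$. With $\partial=\partial/\partial\zeta$, put
$$B=H^{-1}\partial H+H^{-1}\operatorname{diag}\Big(\frac{\partial u_1}{2u_1},\dots,\frac{\partial u_k}{2u_k},0\Big)H .$$
Direct substitution gives
$$\partial q=B^\top q+qB,\qquad\partial N+BN=0.\tag{4.1}$$
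The entries of $B$ belong to $\mathcal R_{(t)}$, so their denominators do not vanish identically on $t=0$. For small $\delta$, the matrix $B$ is therefore holomorphic near $\{\delta/2\le|\zeta|\le3\delta\}\times\{0\}$.

Doing this at every $\mu\in Z$, we obtain holomorphic connections $\partial+B$ on $V$ over these annuli. They depend continuously on $t$, including at $t=0$. By (4.1), they have two properties.

1. The form $\widehat P_t$ is parallel. In particular, its rank is constant on the annuli, and the connection preserves $K_{P_t}$.
2. For $t\ne0$, the induced connection on $K_{P_t}$ extends holomorphically to $D_{3\delta}$, by declaring the frame $N$ parallel.

For real $t$, both properties are preserved by the action of $\Gamma$ and by convex combinations of connections. After averaging, we may assume that the connections are $\Gamma$-invariant.

Suppose that all $|\sigma_\mu|<\delta/2$. For $\zeta\in U_{01}$, let $h_{t,\sigma}(\zeta)$ be the parallel transport along the segment from $\zeta-\sigma_\mu$ to $\zeta$. It is an isometry from $\widehat P_t^{\,\sigma}$ to $\widehat P_t$. It is continuous in $(t,\sigma)$, and $h_{t,0}=I$. Lemma 2.5, with $q_0=\widehat P_t^{\,\sigma}$ and $q_1=\widehat P_t$, yields $P_{t,\sigma}$ and proves (a).

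For $t\neq0$, property 2 shows that $h_{t,\sigma}:K_{q_0}\to K_{P_t}$ extends to an equivariant isomorphism over all of $U_0$. Together with the identity over $U_1$, this proves (b).

For (c), let $\pi$ be an equivariant projection onto $K_{P_0}$ over $D_{3\delta}$. For $t=0$ and small $\sigma$, the map $\pi(\zeta-\sigma_\mu)$ is an isomorphism from $K_{P_0}$ to $K_{q_0}$ over $U_0$. Take $k_\sigma$ to be the restriction of $h_{0,\sigma}(\zeta)\,\pi(\zeta-\sigma_\mu)$ to $K_{P_0}$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $\mathcal S$ be any structure as in Definition 2.1, let $F$ be any finite invariant set, and let $P\in\mathcal S$. There are $P_1=P,P_2,\dots,P_p\in\mathcal S$, with pairwise disjoint structured bundles, such that*
$$\overline{\mathcal B_{\mathcal S}(P)}=\bigcup_{i=1}^p\mathcal B_{\mathcal S}(P_i).$$
*For $i\ne1$ we have $\dim\mathcal B_{\mathcal S}(P_i)<\dim\mathcal B_{\mathcal S}(P)$ and $\overline{\mathcal B_{\mathcal S}(P_i)}\subsetneq\overline{\mathcal B_{\mathcal S}(P)}$. Moreover, $\mathcal B_{\mathcal S}(P)$ is open in its closure.*

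*Proof.* Put $\mathcal X=\mathcal B_{\mathcal S}(P)$. We proceed in four steps.

**Step 1. Reduction to a local statement.** By Lemma 4.1, $\overline{\mathcal X}$ is a union of structured orbits. To see that it is a union of structured bundles, we must show that it contains every connected component of a set $\mathcal T(Q)$ that it meets. Since $\overline{\mathcal X}$ is closed, it suffices to prove that $\overline{\mathcal X}\cap\mathcal T(Q)$ is open in $\mathcal T(Q)$.

Suppose instead that $Q\in\overline{\mathcal X}$ is the limit of a sequence $Q_j\in\mathcal T(Q)\setminus\overline{\mathcal X}$. Choose a real analytic curve $P_t$ with $P_0=Q$ and $P_t\in\mathcal X$ for $t>0$. Take $Z\supseteq\Lambda(Q)\cup F$. Let $\delta$ and $P_{t,\sigma}$ be given by Lemma 4.2, and then let $\sigma_j$ be given by Lemma 2.4. We discard finitely many indices $j$ whenever necessary.

**Step 2. Moving the eigenvalues.** Let $t>0$ be small. By Lemma 4.2(a) and (b), and because $\sigma_j$ vanishes on $F$, the path $P_{t,u\sigma_j}$, $0\le u\le1$, lies in $\mathcal T(P)$. It starts in $\mathcal X$, so it stays in $\mathcal X$. Letting $t\to0$, we get
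$$R_j:=P_{0,\sigma_j}\in\overline{\mathcal X}.$$
By Lemmas 2.4(a) and 4.2(a), $\widehat R_j$ and $\widehat Q_j$ are locally isometric everywhere. Their minimal indices, however, may differ.

**Step 3. Restoring the minimal indices.** By Lemma 2.4(b), the isomorphism class of $K_R$ is constant on each of the finitely many structured bundles. Passing to a subsequence, we may assume that all the $K_{R_j}$ are isomorphic.

Fix a large $j$, and identify $K_{Q_j}$ with $K_Q$ by Lemma 2.4(b). Over a neighbourhood of $\overline{U_{01}}$, choose an invariant splitting $V=C\oplus K_{Q_j}$. With $k_\sigma$ as in Lemma 4.2(c), the maps
$$h_i=\operatorname{diag}(I,k_{\sigma_i})$$
are isometries of $\widehat Q_j$ over $U_{01}$, and $h_i\to I$ as $i\to\infty$.

Apply Lemma 2.5 with $q_0=q_1=\widehat Q_j$ and $h=h_i$. We obtain $Q_{j,i}\in\mathcal S$ converging to $Q_j$ as $i\to\infty$. The form $\widehat Q_{j,i}$ is locally isometric to $\widehat Q_j$, hence to $\widehat R_j$. By Lemma 4.2(c),
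$$K_{Q_{j,i}}\cong K_{R_i}\cong K_{R_j}.$$
Therefore $Q_{j,i}\in\mathcal O_{\mathcal S}(R_j)\subseteq\overline{\mathcal X}$. Letting $i\to\infty$ gives $Q_j\in\overline{\mathcal X}$, a contradiction.

**Step 4. Dimensions.** We have shown that $\overline{\mathcal X}$ is a union of structured bundles, and there are only finitely many. Those different from $\mathcal X$ lie in $\overline{\mathcal X}\setminus\mathcal X$, so their dimension is smaller than $\dim\mathcal X$. The closure of any one of them is again a union of structured bundles, and it has dimension smaller than $\dim\mathcal X$. Hence it is disjoint from $\mathcal X$. This gives the strict inclusions, and it shows that $\overline{\mathcal X}\setminus\mathcal X$ is closed. $\square$

### 4.2. Bundles of the classical structures

To describe the structured bundles explicitly, we first show that their eigenvalues can be moved as far as the symmetry permits.

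Let $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ list the distinct eigenvalues of $P\in\mathcal S$ outside $F$. A list $\boldsymbol\nu$ of $k$ distinct points outside $F$ is *admissible* if $\gamma\nu_i=\nu_j$ whenever $\gamma\mu_i=\mu_j$. Let $\mathcal Z$ be the semialgebraic set of pairs $(\boldsymbol\nu,R)$ where $\boldsymbol\nu$ is admissible and $R\in\mathcal T(P)$ has at each $\nu_i$ the partial multiplicities of $P$ at $\mu_i$.

**Lemma 4.4.** *The connected component $\mathcal Z_0$ of $(\boldsymbol\mu,P)$ in $\mathcal Z$ projects onto a whole connected component of the set of admissible lists.*

*Proof.* We may assume $k\geq1$. Let $\boldsymbol\nu^*$ be an admissible list in the closure of the projection. It suffices to show that $\boldsymbol\nu^*$ is interior to the projection.

The set $\mathcal Z_0$ is stable under multiplication of $R$ by positive numbers, so $(\boldsymbol\nu^*,0)$ lies in its closure. Choose a real analytic curve $(\boldsymbol\nu(t),P_t)$ that starts at this point and lies in $\mathcal Z_0$ for $t>0$. Apply Lemma 4.2 to $P_t$, with $Z=\{\nu_1^*,\dots,\nu_k^*\}\cup F$.

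The admissible lists near $\boldsymbol\nu^*$ are the translates $\boldsymbol\nu^*+\sigma$ by small shifts vanishing on $F$. Write $\boldsymbol\nu(t)=\boldsymbol\nu^*+\sigma(t)$. For a fixed small $t>0$, the map
$$\sigma\longmapsto\big(\boldsymbol\nu^*+\sigma,\;P_{t,\sigma-\sigma(t)}\big)$$
is defined and continuous on a ball around $0$ that contains $\sigma(t)$. Its image is a connected subset of $\mathcal Z$ that meets $\mathcal Z_0$, so it lies in $\mathcal Z_0$. $\square$

Suppose now that $P$ is Hermitian or real symmetric. At $\mu\in\mathbb R\cup\{\infty\}$, a local isometry is an analytic $*$-congruence or a real analytic congruence, respectively. By (2.4), $P$ can be reduced in this way to
$$\operatorname{diag}\big(\pm(\lambda-\mu)^{k_1},\dots,\pm(\lambda-\mu)^{k_\rho},0\big),\qquad k_i\ge0,$$
where at $\infty$ we use the reversal of $P$ at $0$. We call the exponents with their signs the *signed exponents* at $\mu$.

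They are invariants. Indeed, the signs attached to $k$ count the positive and negative squares of the Hermitian form $\lim_{\lambda\to\mu}(\lambda-\mu)^{-k}v^*Pv$, taken for real $\lambda$, on the analytic germs $v$ with $Pv=O((\lambda-\mu)^k)$. The signs with $k_i\geq1$ are the sign characteristic [18]. Those with $k_i=0$ give the inertia of $P(\mu)$.

**Theorem 4.5.** *Let $P,Q\in\mathcal S$.*

*(a) If $\mathcal S$ consists of all, all symmetric, or all skew-symmetric complex polynomials, and $F=\emptyset$, then $\mathcal B_{\mathcal S}(P)=\mathcal B(P)\cap\mathcal S$.*

*(b) Let $\mathcal S$ be defined by one condition (T) with $M\ne I$, and let $F=\emptyset$. Then $Q\in\mathcal B_{\mathcal S}(P)$ if and only if $Q\in\mathcal B(P)$ and the two polynomials have the same partial multiplicities at each fixed point of $M$.*

*(c) Let $\mathcal S$ be the Hermitian or the real symmetric structure, and let $F=\{\infty\}$. Then $Q\in\mathcal B_{\mathcal S}(P)$ if and only if $P$ and $Q$ have*

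- *the same minimal indices and the same signed exponents at $\infty$,*
- *equally many finite real eigenvalues, with the same signed exponents at the $j$th smallest one for every $j$, and*
- *the same partial multiplicities at their nonreal eigenvalues, up to the values of these eigenvalues.*

*Proof.* We first identify the structured orbits. If the minimal indices agree, minimal bases give isomorphisms of $K^\ell$ and of $K^r$. In the real symmetric case we use real minimal bases. When $\Gamma$ exchanges the two summands, we choose the isomorphism of $K^r$ and define the other by symmetry. Thus $K_P\cong K_Q$ exactly when the minimal indices agree.

Suppose that no element of $\Gamma$ exchanging the summands of $V$ fixes $\mu$. Then a local isometry at $\mu$ is an arbitrary local equivalence, and it is decided by the Smith form. At the other points we use (2.4), whose blocks correspond to constant invertible matrices up to congruence. At the real and infinite points in (c), this gives the signed exponents. In all remaining cases the matrices are complex symmetric or complex skew-symmetric, of a type prescribed by the structure, the point and the exponent. Their congruence classes are determined by their sizes.

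So a structured orbit is determined by the eigenstructure in (a) and (b), and by the eigenstructure and the signed exponents in (c). In (c) it suffices to know the signed exponents at $\infty$ and at the real eigenvalues, since these determine the inertia on the intervals between them.

The data in the statement are constant on structured orbits. By Lemma 2.4 they are locally constant on $\mathcal T(P)$; for (b), note that every shift vanishes at the fixed points of $M$. They are therefore constant on $\mathcal B_{\mathcal S}(P)$.

Conversely, let $Q$ have the same data as $P$. Distinct labelled points of a connected surface can be moved to any other distinct positions without collisions. We apply this to the sphere in (a), to the quotient by $M$ of the sphere minus the two fixed points in (b), and to the upper half-plane in (c). Real points can likewise be moved to any positions in the same order. Hence the eigenvalues of $Q$, suitably listed, form an admissible list in the component of $\boldsymbol\mu$.

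Lemma 4.4 gives $R\in\mathcal B_{\mathcal S}(P)$ with the eigenstructure of $Q$. Since $R$ has the same data as $P$, and hence as $Q$, the first part of the proof shows that $Q\in\mathcal O_{\mathcal S}(R)\subseteq\mathcal B_{\mathcal S}(P)$. $\square$

**Corollary 4.6.** *Let $\mathcal S$ be $\mathrm{POL}$, with complex codimensions, or a structure in Proposition 3.1, with codimensions counted as there. Then*
$$\operatorname{codim}\mathcal B_{\mathcal S}(P)=\operatorname{codim}\mathcal O_{\mathcal S}(P)-e(P).$$
*If a condition (T) with $M\ne I$ is imposed, $e(P)$ is half the number of points of $\Lambda(P)\setminus F$ not fixed by $M$. Otherwise $e(P)=\#(\Lambda(P)\setminus F)$.*

*Proof.* The number $e(P)$ is the dimension of the space of shifts supported on $\Lambda(P)\setminus F$. By Lemma 2.4, the numbers $e$, $c$ and $\tau$ are constant on $\mathcal B_{\mathcal S}(P)$.

Near any $R\in\mathcal B_{\mathcal S}(P)$, consider the semialgebraic map that sends a polynomial of the bundle to the shift of its eigenvalues. Its image contains a neighbourhood of $0$, by Lemma 4.2 applied to the constant curve $P_t=R$ with $t\neq0$. Its fibres are open subsets of manifolds $\mathcal O(R')\cap\mathcal S$, all of dimension $\dim\mathcal O_{\mathcal S}(P)$ by Section 3. The dimensions of the image and of the fibres add. $\square$

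By Theorem 4.5(a) and Corollary 4.6, the case $\mathcal S=\mathrm{POL}$, $F=\emptyset$ of Theorem 4.3 gives the two closure theorems of [8].

A Hermitian bundle in the sense of [6] consists of the pencils with a given Hermitian Kronecker canonical form, signs included, up to the values of the distinct finite eigenvalues. For $d=1$, Theorem 4.5(c) differs from this only in retaining the order of the real eigenvalues. We end the section by showing that the order cannot be discarded.

**Example 4.7.** Consider the real symmetric pencils
$$L_t=\begin{bmatrix}\lambda+1&0&0&\sqrt5\,t\\0&-\lambda&0&2t\\0&0&\lambda-1&\sqrt5\,t\\\sqrt5\,t&2t&\sqrt5\,t&-t^2\lambda\end{bmatrix},\qquad\det L_t=t^2(\lambda^2+1)(\lambda^2+4).$$
For $t\ne0$ they belong to the bundle $\mathcal X$ of $4\times4$ Hermitian pencils with four simple nonreal eigenvalues. Hence
$$L_0=\operatorname{diag}(\lambda+1,\,-\lambda,\,\lambda-1,\,0)\in\overline{\mathcal X}.$$
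The pencil $L'=\operatorname{diag}(\lambda+1,\lambda,1-\lambda,0)$ has the same canonical form as $L_0$ up to the values of the eigenvalues. In increasing order of the eigenvalues, the signs are $(+,-,+)$ for $L_0$ and $(+,+,-)$ for $L'$.

However, $L'\notin\overline{\mathcal X}$. If $L\in\mathcal X$, then $L(z)$ is invertible on the connected set $\mathbb R^2\setminus\{0\}$, and $L(-z)=-L(z)$. So $L(z)$ has exactly two positive eigenvalues for every real $z\neq0$. In contrast, $L'(1/2)$ has three.

Thus the closure of a bundle in the sense of [6] need not be a union of such bundles. By Theorems 4.3 and 4.5(c), retaining the order restores this property in every size and grade.

## 5. Conclusions and open questions

For every structure given by a finite symmetry group, the boundary of a structured bundle is a finite union of structured bundles of smaller dimension. No restriction on the rank or on the parity of the grade is needed. For Hermitian pencils, the result requires keeping the order of the real eigenvalues together with their signs. For the classical structures, the codimensions follow from the unstructured ones and from one trace, which is a short expression in the Weyr characteristics.

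The proof does not give a combinatorial rule for deciding which structured bundles lie in a given closure. A rule valid for all the structures considered here, in the spirit of the coalescence criterion of [5, 8], is a natural next step. Another is to treat classes defined by inequalities, such as the dissipative Hamiltonian pencils of [15], which Definition 2.1 does not cover.
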